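\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\bA}{\mathbf A}
\newcommand{\kr}{\mathcal K}
\newcommand{\PP}{\mathfrak P}
\newcommand{\eins}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{An Exchange Argument for the Classical-Quantum Channel
with States Known to the Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Cai and N\"otzel determined the capacity of a memoryless
classical-quantum channel whose i.i.d.\ state is known only to the sender,
for finite input and state alphabets, a finite-dimensional output and average
error. They found a single-letter formula for causal state knowledge and two
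regularized formulae for non-causal knowledge. We give a short proof of both
theorems.

The difficult part is the achievability of the Gel'fand--Pinsker rate. It
follows from one inequality: at block length $n$, the Gel'fand--Pinsker
expression exceeds the Holevo capacity of Shannon strategies by at most
$\ln n+O(1)$. We prove this by changing an optimal strategy on a set of states
and observing that it cannot improve. No binning, covering, typicality or
channel simulation is needed. Random coding enters only through the coding
theorem for a channel without state, of which we include a proof.
\end{abstract}

\section{Introduction}
Alice sends messages to Bob through a channel with classical input and quantum
output. Each use of the channel depends on a random state, which Alice sees and
Bob does not. She learns the states either one at a time (causally) or all in
advance (non-causally). For classical outputs, the first problem was solved by
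Shannon \cite{shannon} and the second by Gel'fand and Pinsker \cite{gp}. Boche,
Cai and N\"otzel \cite{bcn} treated finite alphabets and finite-dimensional
quantum outputs, which is also our setting. Most of their work goes into showing
that the rate $I(U;Q)-I(U;S)$ is non-causally achievable. Here $S$ is the state,
$Q$ the output, and $U$ an auxiliary variable that may be correlated with $S$.

The usual way to handle this correlation is to give each message a bin of random
codewords. One shows that the bin contains a word matching the state sequence,
and then analyses the decoder on the selected word. The proof in \cite{bcn} does
this with types and representations of the symmetric group. Anshu, Hayashi and
Warsi \cite{ahw} treat a more general model using resolvability, pinching and the
Hayashi--Nagaoka inequality; see also Pereg \cite{pereg}. Cheng's short argument
\cite{cheng} covers the case where $U$ is independent of $S$. For classical
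outputs there are short one-shot proofs by Yassaee, Aref and Gohari \cite{yag}
and by Li and Anantharam \cite{la}.

The simplest earlier route we know, and the closest to ours, is that of Li and
El Gamal \cite[Section V]{leg}. Their strong functional representation lemma,
which refines a result of Harsha et al.\ \cite{hjmr}, writes $U$ as a function of
$S$ and an independent variable $V$, with $H(U|V)$ exceeding $I(U;S)$ by only a
logarithmic term. Since $I(V;Q)\geq I(U;Q)-H(U|V)$, it then suffices to code for
the channel from $V$ to $Q$, which has no state. They state this for classical
channels, but it carries over to quantum outputs. The work lies in the lemma. One
samples $U$ from a Poisson process, verifies its law, and bounds the entropy of
the selected index. The recent proofs \cite{li,fhal} do the last step with the
Mecke or Campbell formula, followed by a further entropy estimate to return to
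$I(U;S)$.

We keep Li and El Gamal's plan of comparing with a channel without state at a
logarithmic cost, but we never simulate $U$. Instead we take a strategy, that is,
a map from states to inputs, whose output is farthest in relative entropy from
the optimal average output. Changing it on a set of states cannot increase this
distance. This observation gives a tail bound in one chain of inequalities,
\eqref{eq:exchange} below, and Jensen's inequality turns the tail bound into the
term $I(U;S)$. Only finite sums and the integral of $1/y$ occur.

This exchange argument, Lemma \ref{lem:exchange}, is our contribution; we do not
know of it in the literature. The other steps are standard. We write them out so
that the whole proof rests on textbook matrix and entropy inequalities.

\section{Notation}
Alphabets are finite and Hilbert spaces are finite-dimensional. Logarithms are
natural, so rates are in nats. The set of probability distributions on $\bA$ is
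$\PP(\bA)$, and subscripts denote marginals. We condition only on letters of
positive probability. We write $H$ for Shannon and von Neumann entropy, $I$ for
mutual information, and $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$ for relative
entropy, also between distributions.

The Holevo quantity of states $(\rho_a)_{a\in\bA}$ with weights $\pi\in\PP(\bA)$
and average $\bar\rho=\sum_a\pi(a)\rho_a$ is
\[
\chi(\pi,(\rho_a))=H(\bar\rho)-\sum_a\pi(a)H(\rho_a)
=\sum_a\pi(a)D(\rho_a\|\bar\rho).
\]

\section{Definitions and preliminary results}
We use the following facts from \cite{bhatia,wilde}. The logarithm is operator
monotone and operator concave on positive definite matrices. The same holds for
$z\mapsto z^t$, $0<t<1$, on positive semidefinite matrices. Klein's inequality
says that a state $\rho$ and a positive definite $\omega$ satisfy
\begin{equation}\label{eq:klein}
\tr\rho(\ln\rho-\ln\omega)\geq1-\tr\omega .
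\end{equation}
In particular, for every positive definite state $\sigma$,
\begin{equation}\label{eq:mean}
\sum_a\pi(a)D(\rho_a\|\sigma)=\chi(\pi,(\rho_a))+D(\bar\rho\|\sigma)
\geq\chi(\pi,(\rho_a)).
\end{equation}
The converses also use Fano's inequality, the Holevo bound, and strong
subadditivity in the form $H(A|BC)\leq H(A|B)$.

A \emph{channel with state} is a pair $(W,p)$. Here $p\in\PP(\bS)$, and $W$ maps
each $(s,x)\in\bS\times\bX$ to a quantum state $\rho_{s,x}$ on $\kr$. Letters $s$
with $p(s)=0$ play no role and are discarded, so that
\[
\beta:=\min_sp(s)>0 .
\]

A distribution $q\in\PP(\bS\times\bU\times\bX)$ of variables $(S,U,X)$, with any
finite alphabet $\bU$, is \emph{admissible} if $q_\bS=p$. For such $q$ put
\[
\rho_u:=\sum_{s,x}q(s,x|u)\rho_{s,x},\qquad \chi(q):=\chi(q_\bU,(\rho_u)).
\]
A \emph{strategy} is a map $f:\bS\to\bX$. Its output is
$\rho_f:=\sum_sp(s)\rho_{s,f(s)}$. The two quantities to be compared are
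\[
\Gamma:=\max_{\pi\in\PP(\bX^\bS)}\chi(\pi,(\rho_f)),\qquad
\Phi:=\sup_{q\text{ admissible}}\bigl(\chi(q)-I(U;S)\bigr).
\]
We write $\Gamma_n$ and $\Phi_n$ for their values on
$(W^{\otimes n},p^{\otimes n})$.

Part (a) of the next lemma goes back to Shannon \cite{shannon}. Part (b) is the
usual property of an optimal average output \cite{opw,sw01}.

\begin{lemma}\label{lem:strategies}
(a) $\Gamma$ is the maximum of $\chi(q)$ over admissible $q$ under which $U$ and
$S$ are independent. In particular $\Gamma\leq\Phi$.

(b) If all $\rho_{s,x}$ are positive definite, there is a positive definite state
$\sigma$ with $D(\rho_f\|\sigma)\leq\Gamma$ for every strategy $f$.
\end{lemma}
\begin{proof}
(a) Letting $U$ be an optimally distributed strategy, independent of $S$, and
setting $X=U(S)$ gives $\chi(q)=\Gamma$. Conversely, if $U$ and $S$ are
independent, then $\rho_u=\sum_fw(f|u)\rho_f$ with
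$w(f|u):=\prod_sq(f(s)|s,u)$. Concavity of entropy gives
$\chi(q)\leq\chi(\pi,(\rho_f))$ for $\pi=\sum_uq(u)w(\cdot|u)$.

(b) Let $\pi$ attain $\Gamma$ and let $\sigma$ be its average output. Put
$\sigma_\epsilon=(1-\epsilon)\sigma+\epsilon\rho_f$ for $0<\epsilon<1$. The
weights $(1-\epsilon)\pi+\epsilon\delta_f$ and \eqref{eq:mean} give
\[
\Gamma\geq(1-\epsilon)\sum_g\pi(g)D(\rho_g\|\sigma_\epsilon)
+\epsilon D(\rho_f\|\sigma_\epsilon)
\geq(1-\epsilon)\Gamma+\epsilon D(\rho_f\|\sigma_\epsilon).
\]
Thus $D(\rho_f\|\sigma_\epsilon)\leq\Gamma$. Let $\epsilon\to0$.
\end{proof}

We also need the direct coding theorem for a channel without state, due to Holevo
\cite{holevo} and to Schumacher and Westmoreland \cite{sw97}. It is proved in the
Appendix.

\begin{lemma}\label{lem:hsw}
Let $(\rho_a)_{a\in\bA}$ be states, $\pi\in\PP(\bA)$ and
$0\leq R<\chi(\pi,(\rho_a))$. For each $k$ there are $\lfloor e^{kR}\rfloor$ words
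$a^k\in\bA^k$ and a POVM that identifies the corresponding states
$\rho_{a_1}\otimes\dots\otimes\rho_{a_k}$ with average error tending to zero as
$k\to\infty$.
\end{lemma}

\section{Operational Definitions}
The model is that of \cite{bcn}. We write
$\rho_{s^n,x^n}=\bigotimes_{i=1}^n\rho_{s_i,x_i}$.

\begin{definition}[Codes]
A non-causal code of length $n$ with $M$ messages consists of a stochastic
encoder $E(x^n|m,s^n)$ and a POVM $(\Lambda_m)_{m=1}^M$ on $\kr^{\otimes n}$. Its
average error is
\[
1-\frac1M\sum_{m,s^n,x^n}p^{\otimes n}(s^n)E(x^n|m,s^n)
\tr\rho_{s^n,x^n}\Lambda_m .
\]
The code is causal if, for every $i$, the marginal of $E(\cdot|m,s^n)$ on $\bX^i$
depends only on $m$ and $s^i$.
\end{definition}

\begin{definition}[Capacities]
A rate $R\geq0$ is achievable if there are codes of lengths $n=1,2,\dots$ with
$M_n$ messages whose errors tend to zero and which satisfy
$\liminf_n\frac1n\ln M_n\geq R$. The supremum of the achievable rates is denoted
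by $C(W,p)$ for non-causal codes and by $C_c(W,p)$ for causal codes.
\end{definition}

\section{Main Results}
The following are Theorems 1 and 2 of \cite{bcn}. Throughout this section,
$(W,p)$ is any channel with state, with $\bS$ and $\bX$ finite and $\kr$
finite-dimensional.

\begin{theorem}\label{thm:causal}
The causal capacity is
\[
C_c(W,p)=\Gamma=\max_q\chi(q),
\]
where $q$ ranges over distributions of the form $q(s,u,x)=p(s)q(u)v(x|s,u)$. The
maximum is attained with $|\bU|\leq|\bS||\bX|$.
\end{theorem}

\begin{theorem}\label{thm:noncausal}
For every $n$, every finite $\bU_n$ and every
$q\in\PP(\bS^n\times\bU_n\times\bX^n)$ with $q_{\bS^n}=p^{\otimes n}$,
\begin{equation}\label{eq:lower}
C(W,p)\geq\frac1n\bigl(\chi(q)-I(U_n;S^n)\bigr).
\end{equation}
The supremum $\Phi_n$ of the expression in brackets is attained with
$|\bU_n|\leq(|\bS||\bX|)^n$. Moreover,
\begin{equation}\label{eq:limits}
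C(W,p)=\lim_{n\to\infty}\frac1nC_c(W^{\otimes n},p^{\otimes n})
=\lim_{n\to\infty}\frac1n\Phi_n .
\end{equation}
\end{theorem}

\begin{remark}
The bound stated in \cite{bcn} is $|\bU_n|\leq(2|\bS||\bX|)^n$. The smaller one
above agrees with the standard classical bound \cite{egk}.
\end{remark}

The direct part of Theorem \ref{thm:noncausal} rests on the following comparison.

\begin{proposition}\label{prop:gap}
With $c(\beta):=1+\ln\bigl(1+\ln(1/\beta)\bigr)$ we have
$\Phi\leq\Gamma+c(\beta)$. Consequently, for every $n$,
\begin{equation}\label{eq:gap}
\Gamma_n\leq\Phi_n\leq\Gamma_n+1+\ln\bigl(1+n\ln(1/\beta)\bigr).
\end{equation}
\end{proposition}

\begin{remark}
A gap of $\ln n+O(1)$ also follows from the strong functional representation
lemma \cite{leg}, so it is the proof that we put forward as new. That lemma holds
for general alphabets, whereas our bound uses $\beta>0$.
\end{remark}

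\section{Proofs}
We begin with the exchange argument. What matters in its statement is that the
function $\lambda$ does not depend on $r$.

\begin{lemma}\label{lem:exchange}
Let $\sigma$ and all $\rho_{s,x}$ be positive definite states, and let
$K:=\max_fD(\rho_f\|\sigma)$. There is a function $\lambda:\bS\to\mathbb R$ with
$\sum_sp(s)\lambda(s)=K$ such that, for every $r\in\PP(\bS\times\bX)$, the state
$\tau=\sum_{s,x}r(s,x)\rho_{s,x}$ satisfies
\begin{equation}\label{eq:pointwise}
D(\tau\|\sigma)\leq\sum_sr_\bS(s)\lambda(s)+D(r_\bS\|p)+c(\beta).
\end{equation}
\end{lemma}
\begin{proof}
Let $f$ attain $K$ and put $\lambda(s):=\tr\rho_{s,f(s)}(\ln\rho_f-\ln\sigma)$.
Then $\sum_sp(s)\lambda(s)=K$. Given $r$, define $Y(s)>0$ by
\begin{equation}\label{eq:Y}
\max_x\tr\rho_{s,x}(\ln\tau-\ln\sigma)=\lambda(s)+1+\ln Y(s).
\end{equation}

Fix $y>0$. Let $g(s)$ be a maximizer in \eqref{eq:Y} when $Y(s)\geq y$, and let
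$g(s)=f(s)$ otherwise. Put $\omega:=\rho_f+\tau/y$. Monotonicity of the logarithm
gives both $\ln\omega\geq\ln\rho_f$ and $\ln\omega\geq\ln\tau-(\ln y)\eins$. Hence
$\tr\rho_{s,g(s)}(\ln\omega-\ln\sigma)$ is at least $\lambda(s)$ when $Y(s)<y$,
and at least $\lambda(s)+1$ when $Y(s)\geq y$. By \eqref{eq:klein},
\begin{equation}\label{eq:exchange}
K\geq D(\rho_g\|\sigma)\geq\tr\rho_g(\ln\omega-\ln\sigma)-\frac1y
\geq K+p(Y\geq y)-\frac1y .
\end{equation}
So $p(Y\geq y)\leq1/y$ for all $y>0$. Taking $y=Y(s)$ shows that
$Y(s)\leq1/\beta$, and therefore
\[
\sum_sp(s)Y(s)=\int_0^{1/\beta}p(Y\geq y)\,dy\leq1+\ln(1/\beta).
\]
By \eqref{eq:Y} and Jensen's inequality, summing over $s$ with $r_\bS(s)>0$,
\begin{align*}
D(\tau\|\sigma)-\sum_sr_\bS(s)\lambda(s)-D(r_\bS\|p)
&\leq1+\sum_sr_\bS(s)\ln\frac{p(s)Y(s)}{r_\bS(s)}\\
&\leq1+\ln\sum_sp(s)Y(s)\leq c(\beta).\qedhere
\end{align*}
\end{proof}

The tail bound in this proof is in the spirit of the competitive optimality of
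the log-optimal portfolio \cite{bc}.

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Fix an admissible $q$. Both $\chi(q)$ and $\Gamma$ are continuous in $W$, the
latter because it is the maximum of a jointly continuous function over a fixed
simplex. We may therefore assume that all $\rho_{s,x}$ are positive definite.

Take $\sigma$ from Lemma \ref{lem:strategies}(b), so that $K\leq\Gamma$. Apply
\eqref{eq:pointwise} to $r=q(\cdot,\cdot|u)$ and average over $u$. The
distributions $r_\bS$ average to $p$, and the numbers $D(r_\bS\|p)$ average to
$I(U;S)$. Together with \eqref{eq:mean} this gives
\[
\chi(q)\leq\sum_uq(u)D(\rho_u\|\sigma)\leq\Gamma+I(U;S)+c(\beta).
\]
For \eqref{eq:gap}, use Lemma \ref{lem:strategies}(a) and note that the smallest
value of $p^{\otimes n}$ is $\beta^n$.
\end{proof}

\begin{proof}[Direct part of Theorem \ref{thm:noncausal}]
Fix $n$ and apply Lemma \ref{lem:hsw} to the outputs $\rho_f$ of the strategies
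$f:\bS^n\to\bX^n$. To send the word $(f_1,\dots,f_k)$, Alice applies $f_j$ to the
$j$th block of $n$ states. The blocks are independent, so Bob's average state is
$\rho_{f_1}\otimes\dots\otimes\rho_{f_k}$, and he uses the POVM of the lemma. If
the code length is not divisible by $n$, the remaining channel uses are ignored.
Hence
\begin{equation}\label{eq:block}
\Gamma_n\leq nC(W,p)\qquad\text{for every }n.
\end{equation}
Now let $q$ be as in the theorem. The product $q^{\otimes\ell}$ is admissible for
length $n\ell$, and both $\chi$ and $I$ are additive on products. By
\eqref{eq:gap} and \eqref{eq:block},
\[
\ell\bigl(\chi(q)-I(U_n;S^n)\bigr)\leq\Phi_{n\ell}
\leq n\ell\,C(W,p)+1+\ln\bigl(1+n\ell\ln(1/\beta)\bigr).
\]
Dividing by $n\ell$ and letting $\ell\to\infty$ proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Direct part of Theorem \ref{thm:causal}]
For $n=1$ the codes leading to \eqref{eq:block} are causal. Thus
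$C_c(W,p)\geq\Gamma$. By Lemma \ref{lem:strategies}(a), $\Gamma$ equals the
maximum in the theorem.
\end{proof}

\begin{proof}[Converse part of Theorem \ref{thm:causal}]
Consider any code of length $n$ with $M$ messages and error $\epsilon$. Let $J$
be the uniformly distributed message and $Q^n=Q_1\cdots Q_n$ the output. Fano's
inequality and the Holevo bound give
\begin{equation}\label{eq:fano}
(1-\epsilon)\ln M\leq\ln2+I(J;Q^n).
\end{equation}
Suppose that the code is causal. Then $U_i:=(J,S^{i-1},X^{i-1})$ is independent
of $S_i$, so $I(U_i;Q_i)\leq\Gamma$ by Lemma \ref{lem:strategies}(a). Given
$U_i$, the state of $Q^{i-1}Q_i$ is a tensor product with first factor
$\rho_{S^{i-1},X^{i-1}}$. Strong subadditivity therefore yields
\[
H(Q_i|Q^{i-1}J)\geq H(Q_i|Q^{i-1}U_i)=H(Q_i|U_i).
\]
With $H(Q^n)\leq\sum_iH(Q_i)$ we obtain
\[
I(J;Q^n)=H(Q^n)-\sum_iH(Q_i|Q^{i-1}J)\leq\sum_iI(U_i;Q_i)\leq n\Gamma .
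\]
Now \eqref{eq:fano} gives $C_c(W,p)\leq\Gamma$.
\end{proof}

\begin{proof}[Converse part of Theorem \ref{thm:noncausal}]
In a non-causal code, $J$ is independent of $S^n$. Lemma
\ref{lem:strategies}(a), applied to $(W^{\otimes n},p^{\otimes n})$ with $U=J$,
gives $I(J;Q^n)\leq\Gamma_n$. By \eqref{eq:fano},
\[
C(W,p)\leq\liminf_{n\to\infty}\frac1n\Gamma_n .
\]
On the other hand, $\Gamma_n\leq\Phi_n\leq nC(W,p)$ by \eqref{eq:gap} and
\eqref{eq:lower}. Hence $\Gamma_n/n$ and $\Phi_n/n$ both converge to $C(W,p)$.
Since $\Gamma_n=C_c(W^{\otimes n},p^{\otimes n})$ by the two preceding proofs,
this is \eqref{eq:limits}.
\end{proof}

\begin{proof}[Cardinality bounds]
Let $q$ be admissible, with average output $\bar\rho$, and write
$r^u=q(\cdot,\cdot|u)$. Consider the weights $w(u)\geq0$ that satisfy
\[
\sum_uw(u)r^u(s,x)=q_{\bS\bX}(s,x)\qquad\text{for all }(s,x).
\]
Summing over $(s,x)$ shows that $\sum_uw(u)=1$. These weights thus form a compact
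polytope, which contains $q_\bU$. Each of them defines an admissible distribution
$w(u)r^u(s,x)$ with the same $\bar\rho$. Its value of $\chi-I$ is
\[
\sum_uw(u)\bigl(D(\rho_u\|\bar\rho)-D(r^u_\bS\|p)\bigr).
\]
This is linear in $w$, so it is maximized at a vertex. As there are $|\bS||\bX|$
equations, a vertex has at most $|\bS||\bX|$ nonzero coordinates. If $U$ and $S$
were independent, then $r^u_\bS=p$ for all $u$, and they remain independent.

Both optimizations may therefore be restricted to $|\bU|\leq|\bS||\bX|$, where
the maxima exist by compactness. Applying this to
$(W^{\otimes n},p^{\otimes n})$ completes the proofs of both theorems.
\end{proof}

\section{Appendix}
We claim no novelty for the following proof. The measurement is that of Beigi and
Tomamichel \cite{bt}, and the random coding estimate follows Hayashi
\cite{hayashi} and Cheng \cite{cheng}. Step \eqref{eq:ozawa} is modelled on
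Ozawa's proof of the trace inequality of Audenaert et al.\ \cite{audenaert}; see
\cite{jops}.

\begin{proof}[Proof of Lemma \ref{lem:hsw}]
Let $A_1,\dots,A_M$ be any states and $T=\sum_mA_m$. We work on the support of
$T$; the POVM can be completed arbitrarily on the kernel. The derivative of the
logarithm at $T$ is the positive linear map
\[
L(Z)=\int_0^\infty(T+y\eins)^{-1}Z(T+y\eins)^{-1}\,dy .
\]
Since $L(T)=\eins$, the operators $\Lambda_m:=L(A_m)$ form a POVM.

Fix $m$ and $0<t<1$, and write $A=A_m$ and $B=T-A$. Concavity of the logarithm
gives $\ln(A+\delta\eins)\leq\ln T+L(A+\delta\eins-T)$ for $\delta>0$. Taking the
trace against $A$ and letting $\delta\to0$ gives the first inequality in
\[
\tr A(\eins-\Lambda_m)\leq\tr A(\ln T-\ln A)
\leq\frac1t\bigl(\tr A^{1-t}T^t-1\bigr).
\]
For the second, expand the traces in eigenbases of $A$ and $T$ and use
$a\ln(b/a)\leq(a^{1-t}b^t-a)/t$. Monotonicity of the powers gives
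\begin{equation}\label{eq:ozawa}
\tr A^{1-t}(T^t-B^t)\leq\tr T^{1-t}(T^t-B^t)\leq\tr T-\tr B=1 .
\end{equation}
So the error for message $m$ is at most $t^{-1}\tr A^{1-t}B^t$.

Now draw $M=\lfloor e^{kR}\rfloor$ words independently from $\pi^{\otimes k}$ and
let $A_1,\dots,A_M$ be their outputs. Then $B$ is independent of $A$ and has mean
$(M-1)\bar\rho^{\otimes k}$. By operator concavity of $z^t$, the expected average
error is at most
\[
\frac1t\bigl(e^{tR}\psi(t)\bigr)^k,\qquad
\psi(t):=\sum_a\pi(a)\tr\rho_a^{1-t}\bar\rho^{\,t}.
\]
When $\pi(a)>0$, the support of $\rho_a$ lies in that of $\bar\rho$. Hence
$\psi(t)=1-t\chi(\pi,(\rho_a))+O(t^2)$ as $t\downarrow0$, and
$e^{tR}\psi(t)<1$ for some small $t$. The expected error therefore tends to zero,
and for each $k$ some choice of words does at least as well as the expectation.
\end{proof}

\end{document}
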